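# Learning Restricted Acyclic Partially Directed Graphs of Unbounded Degree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The general guarantees available for learning the structure of a discrete Bayesian network are exponential in some measure of the density of the graph. In this paper, we show that this dependence disappears for the local models commonly used when nodes have many parents. We consider binary networks whose nodes are noisy-OR, logistic, probit or any other analytic additive gates. The graph is arbitrary, and neither the ordering of the variables nor the type of each gate is given. If the total weight at each node is bounded and the parameters have undergone a random perturbation of size σ, we recover the structure with time and data polynomial in the number of variables and in 1/σ. The object recovered is finer than the Markov equivalence class: unless some logistic gate has exactly two parents, it is precisely the restricted acyclic partially directed graph (RPDAG) of Acid and de Campos. The main step shows, by analytic continuation of a ridge regression, that residual moments of constant degree expose a misspecified gate, however many variables it involves.

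## 1. Introduction

A Bayesian network (Pearl, 1988) combines a directed acyclic graph (DAG) with one conditional distribution per node. When a node has many parents, its table is usually replaced by a *gate* with one weight per arc, such as the noisy-OR (Pearl, 1988) or the logistic gate (Neal, 1992). Even a complete network on $n$ variables then has only $O(n^2)$ parameters. It is natural to ask whether such a network can also be learned at polynomial cost.

Learning is NP-hard in general, even with unlimited data (Chickering, Heckerman & Meek, 2004). For distributions faithful to a DAG, there are two main families of guarantees. Score-based search identifies the Markov equivalence class with a number of evaluations exponential in the number of parents or in a related clique parameter (Chickering & Meek, 2015). Independence-based methods use a number of tests exponential in the number of parents (Mokhtarian, Akbari, Ghassami & Kiyavash, 2020), or in the size of the largest undirected clique of the class (Franquesa Monés, Zhang & Uhler, 2026).

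Acid and de Campos (2003) sought a cheaper search space. Their RPDAGs group together the DAGs that have the same skeleton and the same *head-to-head (h-h) patterns* $a\to y\leftarrow b$, whether or not $a$ and $b$ are adjacent. They offered this as a practical device, and remarked that it lacked a clear interpretation.

In this paper we give a polynomial algorithm for networks of additive gates, with no bound on degrees or cliques, in the smoothed setting of Spielman and Teng (2004). To our knowledge, no such guarantee was available even for a single known type of gate. The result also gives RPDAGs an interpretation: for gates other than the logistic one, they are exactly what can be learned.

Section 2 introduces the models and states the theorem. Section 3 describes the search, assuming that certain queries are answered correctly. Section 4 shows how to answer them from data and compares the result with earlier work. Section 5 contains the concluding remarks.

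## 2. Additive Networks and Restricted PDAGs

Let $V$ be a set of $n$ variables with values in $\{0,1\}$, all observed. A *link* is a real-analytic function $g:(0,1)\to\mathbb R$ with $g'>0$. Examples are $-\log(1-p)$ (noisy-OR), $\log p$ (noisy-AND), $p$, the probit and the logit. We write expit for the inverse of the logit, and $\psi(s)=\log(1+e^s)$.

We fix a finite catalogue $\mathcal L$ of links, none of which is an affine function of another. There is no loss in assuming that it contains the logit.

**Definition 1 (additive network)** *A structure $G$ is a DAG with a link $g_v\in\mathcal L$ at each node. Its model $M(G)$ consists of the positive distributions that factorize along $G$ with*

$$P(x_v=1\mid x_{Pa(v)})=F_v(\eta_v),\qquad F_v=g_v^{-1},\qquad \eta_v=w_v+\sum_{u\in Pa(v)}w_{uv}x_u .$$

A table with at most one parent can be written with any link, so we disregard the links of such nodes. We denote by $G[A]$ the structure induced on $A\subseteq V$.

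**Definition 2 (light reversal)** *A node is light if it has at most one parent, or two parents and the logit link. Otherwise it is heavy. If $y$ is light and $Pa(y)=Pa(u)\cup\{u\}$, a light reversal turns $u\to y$ into $u\leftarrow y$ and gives both nodes the logit link. We write $G\approx H$ if a sequence of light reversals leads from $G$ to $H$.*

Light reversals preserve the skeleton, the v-structures, and the parents and link of every heavy node.

**Proposition 1**

*(a) If $G\approx H$, then $M(G)=M(H)$, and $G[A]\approx H[A]$ for every $A$.*

*(b) If no node of $G$ has exactly two parents and the logit link, the DAGs of the structures $H\approx G$ are exactly the extensions of the RPDAG of $G$.*

**Proof:**
(a) Consider one reversal. If $u$ has no parent, the joint table of $(u,y)$ is arbitrary. If $u$ has one parent $a$, the only constraint on $P(x_u,x_y\mid x_a)$ is that its odds ratio does not depend on $x_a$. Both descriptions are symmetric in $u$ and $y$. Restricted to $A$, the reversal is again a light reversal or changes nothing.

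(b) Only reversals of the first kind are possible, and they preserve the skeleton and the h-h patterns. Two DAGs extend the same RPDAG if and only if they agree in these (Acid & de Campos, 2003, Proposition 4). Conversely, the extensions differ only in the choice of a root in each undirected tree of the RPDAG (their Section 3.1). Moving a root to a neighbor is a light reversal. □

Let $\Theta$ be the set of parameter vectors $\omega=(w_v,w_{uv})$ of $G$ for which every table entry lies in $[\delta,1-\delta]$ and $\sum_c|w_{vc}|\le\lambda$ for every $v$. This set is convex. The first condition also bounds the total incoming weight of each node. Together they are the directed counterpart of the bounded width assumed in learning Ising models (Klivans & Meka, 2017).

**Theorem 1** *For every $\mathcal L$, $\delta$ and $\lambda$ there is an algorithm with the following property. Let $G$ be any structure on $n$ nodes, let $0<\sigma,\varepsilon<1$, and let $\omega$ be drawn uniformly from any axis-parallel cube of side $\sigma$ contained in $\Theta$. Given $\sigma$, $\varepsilon$ and $\mathrm{poly}(n,1/\sigma,1/\varepsilon)$ independent cases from $P_\omega$, the algorithm runs in time $\mathrm{poly}(n,1/\sigma,1/\varepsilon)$. With probability at least $1-\varepsilon$ over $\omega$ and the data, it returns a structure $H\approx G$ and a distribution in $M(H)$ within total variation $\varepsilon$ of $P_\omega$.*

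Arithmetic operations and evaluations of the fixed analytic functions involved have unit cost. The polynomials depend only on $\mathcal L,\delta,\lambda$.

Only the intercepts and the weights of existing arcs are perturbed. Since $\sigma$ may be any inverse polynomial, complete DAGs are covered, as are nodes with a few strong parents and arbitrarily many weak ones. By Proposition 1(a), the conclusion $H\approx G$ cannot be sharpened.

Some parameters must be excluded, as a simple example shows. Take a complete probit network on three nodes that is invariant under complementing all the variables. For each node, the probit of its conditional probability given the other two changes sign when they are complemented. Any such function on $\{0,1\}^2$ is affine. The distribution therefore belongs to the models of all six complete DAGs, which represent three different RPDAGs.

## 3. The Search Method

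### 3.1 Overview

We remove one node at a time, each of which can be made a sink by light reversals. Call $A\subseteq V$ *admissible* if the marginal on $A$ of every $P\in M(G)$ belongs to $M(G[A])$. Given such a set, all graphical terms refer to $G[A]$. In particular, $B(y)$ is the Markov blanket of $y$: its parents, children and spouses.

A *query* is a triple $(y,A,g)$ with $y\in A$ and $g\in\mathcal L$. It asks whether $g(\mu)$ is affine, where

$$\mu(x)=P(x_y=1\mid x),\qquad x\in\{0,1\}^{A\setminus y}.$$

An affine function $h$ has vanishing mixed differences

$$\Delta_{ab}h=h(x^{11})-h(x^{10})-h(x^{01})+h(x^{00}),$$

where $x^{ij}$ has $x_a=i$ and $x_b=j$. For a smooth $\chi$ and an affine $\theta$ with slopes $\theta_a,\theta_b$,

$$\Delta_{ab}\,\chi(\theta)=\theta_a\theta_b\int_0^1\!\!\int_0^1\chi''\big(\theta(x^{00})+s\theta_a+s'\theta_b\big)\,ds\,ds'. \tag{1}$$

**Definition 3 (witness)** *A witness for a statistic of $P$ is a network on a set $W$ of at most six nodes, using the links and some of the arcs of $G$, with the following property: the statistic takes a fixed nonzero value whenever $x_W$ follows this network and is independent of the other variables.*

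*A query is positive if $g(\mu)$ is affine for every $P\in M(G)$. It is negative if some $\Delta_{ab}\,g(\mu)$ has a witness containing $y,a,b$.*

### 3.2 Positive and Negative Queries

Suppose that the table of $y$ is logistic and that its children are light. Write all these tables on the logit scale, and let $\eta_c^j$ be $\eta_c$ at $x_y=j$. Then

$$\operatorname{logit}\mu=\eta_y+\sum_{c\in Ch(y)}\big[w_{yc}x_c-\psi(\eta_c^1)+\psi(\eta_c^0)\big]. \tag{2}$$

Each $\psi$ term involves at most one variable, so (2) is affine.

When building witnesses, to *attach* $a\in B(y)$ means to keep its arc with $y$ if there is one, and otherwise to keep one pattern $y\to c\leftarrow a$. Consider a network formed by attachments, with nonzero weights, in which (2) applies. By (1) and $\psi''>0$, it has the following property.

(†) Every member of the blanket of $y$ has a nonzero slope in (2). These slopes tend to zero with the weights, and the intercept can be set freely through $w_y$.

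**Proposition 2** *Let $A$ be admissible. The query $(y,A,g)$ is positive in each of these cases:*

*(a) $|B(y)|\le1$.*

*(b) $y$ is a sink with link $g$.*

*(c) $g$ is the logit, $y$ has the logit link or at most one parent, and all its children are light.*

*In these cases the slopes of $g(\mu)$ vanish outside $B(y)$, and each slope in $B(y)$ has a witness. In every other case the query is negative.*

**Proof:**
The function $\mu$ depends only on $B(y)$. Cases (a) and (b) are immediate, and (c) is (2). A single arc is a witness for the slope of a parent or child. Spouses occur only in case (c), where (†) applies.

Now suppose that none of (a)–(c) holds. Then $|B(y)|\ge2$ and one of the following cases arises.

– *$y$ has at least two parents and $g_y\neq g$.* Keep $a\to y\leftarrow b$. Since $g\circ F_y$ is not affine, (1) gives a nonzero mixed difference for suitable parameters.

– *$y$ has a heavy child $c$ whose link is not the logit.* Keep $y\to c\leftarrow a$, with a small weight $w$ on $y\to c$. Put $\kappa=(\operatorname{logit}\circ F_c)'$, which is not constant. Differentiating $\log P(x_c\mid x_{Pa(c)})$ gives

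$$g(\mu)=k_0+k_1w\,\big(x_c-F_c(\eta_c^0)\big)\kappa(\eta_c^0)+O(w^2), \tag{3}$$

with constants $k_0$ and $k_1>0$. Choose the two values of $\eta_c^0$ so that $\kappa$ differs at them. Then $\Delta_{ca}\,g(\mu)\neq0$ for small $w\ne0$.

– *$y$ has a heavy child $c$ with the logit link.* Keep the arcs into $c$ from $y$ and from two other parents $a,b$. Now (3) holds with $\kappa=1$, and (1) allows us to make $\Delta_{ab}\operatorname{expit}(\eta_c^0)\ne0$.

– *$g$ is not the logit, $y$ has children, and all of them are light.* Attach one child and one other member of $B(y)$. In this network $y$ has at most one parent, so (†) applies. Take small slopes and an intercept at which $(g\circ\operatorname{expit})''\neq0$, and use (1). □

Case (c) shows that a logistic fit does not certify a sink. We shall certify one by observing the effect of its removal on another node.

Let $K$ be the set of nodes $y$ for which $(y,A,\mathrm{logit})$ is positive, and define

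$$Z(u)=\{z\in K:\ u\in B(z),\ |B(z)|\ge3,\ B(z)\cap K=\emptyset\}.$$

**Proposition 3** *Let $A$ be admissible and $Z\subseteq Z(u)$. If all members of $Z$ are sinks, $A\setminus Z$ is admissible. Otherwise $(u,A\setminus Z,g)$ is negative for every $g$.*

**Proof:**
The first claim is clear. For the second, let $z\in Z$ have a child. Choose distinct $b,b'\in B(z)\setminus u$ so that one of $u,b,b'$ is a child of $z$, and attach these three nodes to $z$.

The resulting network has at most six nodes, and only $z$ lies in $Z$. In it $z$ has at most two parents. As $z$ falls under Proposition 2(c), all its nodes are light, and we use the logit scale throughout. There are two possibilities.

– *$u$ meets only one retained arc.* Give that arc a small weight $w$, and the others nonzero weights. At $w=0$, the variable $x_u$ is independent of the rest, with some mean $p$. Let $x$ denote the variables other than $u,z$. Differentiation gives

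$$\mu(x)=p+w\,p(1-p)\,E_0[T\mid x]+O(w^2).$$

Here $T=x_z$ if the arc is $z\to u$, and $T=x_v-P_0(x_v=1\mid x_{Pa(v)})$ if it is $u\to v$. In the latter case, either $v=z$ has at most one other parent, or the only other parent of $v$ is $z$.

In every case, $E_0[T\mid x]$ is an affine function plus a nonzero multiple of $E_0[x_z\mid x]$. By (†), the last expectation is $\operatorname{expit}(\theta)$, with $\theta$ affine and $\theta_b\theta_{b'}\ne0$. Choose the intercept so that $\theta<0$ everywhere. Since expit is strictly convex there, (1) gives $\Delta_{bb'}\,g(\mu)\neq0$ for small $w\ne0$.

– *$u$ is the common child through which a spouse, say $b$, was attached.* Since $u$ is light, $b'$ was not attached through $u$. Hence $z$ is adjacent to some $d\notin\{u,b\}$. Keep only $b\to u\leftarrow z$ and the arc between $z$ and $d$. Then

$$\mu=(1-q)\operatorname{expit}(s)+q\operatorname{expit}(s+w).$$

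Here $w$ is arbitrary, $s$ takes two arbitrary values according to $x_b$, and $q=P(x_z=1\mid x_d)$ takes two arbitrary values in $(0,1)$.

Suppose that $\Delta_{bd}\,g(\mu)$ always vanishes. Sending the values of $q$ to 0 and 1 shows that $g\circ\operatorname{expit}$ is affine, so $g$ is the logit. Sending just one of them to 0 shows that $\operatorname{logit}\mu-s$ does not depend on $s$. But its limits at $-\infty$ and $+\infty$ are $\log(1-q+qe^w)$ and $-\log(1-q+qe^{-w})$, which differ for $w\ne0$. □

### 3.3 The Operators

The search starts with $A=V$. At each step it applies the first available operator of Table 1, in a fixed order. The selected node $y$ receives the parents $B(y)$ and the indicated link, and is deleted from $A$.

| Operator | Conditions | Link |
|---|---|---|
| Direct | $(y,A,g)$ is positive, and $g\neq\mathrm{logit}$ or $\lvert B(y)\rvert\le1$ | $g$ |
| Pair | $y\in K$, $B(y)=\{a,b\}$, and none of $\mathrm{Cov}(x_y,x_a)$, $\mathrm{Cov}(x_y,x_b)$, $\mathrm{Cov}(x_a,x_b\mid x_y=0)$ vanishes identically on $M(G)$ | logit |
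| Group | $y\in Z\subseteq Z(u)$, $\lvert Z(u)\setminus Z\rvert\le2$, and $(u,A\setminus Z,g)$ is positive for some $g$ | logit |

Table 1: Rules for removing a node $y$

We call this the *ideal run*. It depends only on $G$ and makes $O(n^4)$ queries.

**Proposition 4** *The ideal run removes every node and returns a structure $H\approx G$. All its queries are positive or negative. Whenever Pair is examined, either one covariance vanishes identically or all three have witnesses.*

**Proof:**
Assume that $A$ is admissible.

(1) *The selected node is a sink, with the assigned parents and link, in some $G'\approx G[A]$.*

For Direct, Proposition 2 shows that $y$ is a sink, or a source whose only child has no other parent. In the second case one light reversal suffices. For Group, $y$ is a sink by Proposition 3.

For Pair, the children of $y$ are light. Up to exchanging $a$ and $b$, the possibilities are:

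– $y$ is a logistic sink.

– $y,a,b$ form a triangle and $y$ has children. Reversing the arcs to them, in topological order, takes one or two light reversals and makes $y$ a sink.

– $y$ is a source, $y\to a\leftarrow b$, and $y,b$ are not adjacent. Then $x_y$ and $x_b$ are independent.

– $b\to y\to a$ or $b\leftarrow y\to a$, and $a,b$ are not adjacent. Then $y$ is the only parent of $a$, and $b$ is not a descendant of $a$. So $x_a$ and $x_b$ are independent given $x_y$.

Pair is not applied in the last two cases. In the first two, each covariance is witnessed by a single arc or by the logistic pattern $a\to y\leftarrow b$.

(2) *Some operator applies if $A\neq\emptyset$.*

Suppose that Direct and Pair do not. Then every sink is logistic with at least three parents. Thus sinks belong to $K$ and their parents do not.

Let $u$ be the last parent of a sink in a topological order. Every child of $u$ is a sink, since a path from any other child to a sink would contain a later such parent. Hence $Ch(u)\subseteq Z(u)$, and no spouse of $u$ is in $K$.

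Any other member of $Z(u)$ is therefore a parent of $u$. If there is one, $u$ is light, so there are at most two. Group applies with $Z=Ch(u)$, because $u$ is a sink of $G[A\setminus Z]$.

(3) *Induction.*

By (1), the marginal on $A\setminus y$ belongs to $M(G'[A\setminus y])$, which equals $M(G[A\setminus y])$ by Proposition 1. So $A\setminus y$ is admissible. By induction, the rest of the run returns a structure $\approx G'[A\setminus y]$. Light reversals remain valid when a sink is added, so the structure returned on $A$ is $\approx G'\approx G[A]$. The claim about queries follows from Propositions 2 and 3. □

## 4. The Evaluation of Queries from Data

A query concerns a function of up to $n-1$ variables, whose table we cannot estimate. Moreover, its witness is a different distribution from the one that generated the data. We shall connect the two by a segment in parameter space and continue analytically along it.

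Up to relabeling, there are finitely many kinds of witness, and we fix their parameters once and for all. After decreasing $\delta$ and increasing $\lambda$, they satisfy the bounds defining $\Theta$. Their nonzero values have modulus at least some $m_0>0$. Below, $c$ and $C$ denote positive constants depending only on $\mathcal L,\delta,\lambda$.

### 4.1 Regularity of the Conditional Probabilities

For a multilinear polynomial $p$ on a cube, let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and a bounded affine function has bounded norm.

Call a family of functions *tame* if, for each $r>0$, there is a number $N(r)$ such that every member is uniformly within $r$ of a polynomial of degree and norm at most $N(r)$. The bound must not depend on $n$.

Linear combinations with bounded total absolute weight preserve tameness. By the Weierstrass theorem, so does composition with a fixed continuous function on a compact box containing the values.

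**Proposition 5** *Uniformly over $G$ and $\omega\in\Theta$:*

*(a) There is $\gamma>0$ such that $P(x_y=1\mid x_S)\in[\gamma,1-\gamma]$ whenever $y\notin S$.*

*(b) The functions $\mu$ of the queries of the ideal run form a tame family.*

**Proof:**
In any additive network, the log-odds of $y$ given all the other variables equal

$$\operatorname{logit}F_y(\eta_y)+\sum_{v\in Ch(y)}w_{yv}\,h_v(x_v,\eta_v^0,\eta_v^1). \tag{4}$$

Here $h_v$ is the divided difference of $\log F_v$ if $x_v=1$, and of $\log(1-F_v)$ if $x_v=0$. It is continuous, positive in the first case and negative in the second.

(a) Expression (4) is bounded. Conditioning on fewer variables takes averages of the probabilities.

(b) Let $A$ be admissible, and apply (4) to the marginal network on $G[A]$. By (a), its tables lie in $[\gamma,1-\gamma]$. Thus its predictors are bounded and $|h_v|\ge c$.

Set $x_v=1$ exactly when $w_{yv}>0$. The sum in (4) is then at least $c\sum_v|w_{yv}|$, while (a) bounds it above. Hence $\sum_v|w_{yv}|\le C$ also in the marginal network. It follows that (4), and therefore $\mu$, is tame.

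It remains to consider $(u,A\setminus Z,g)$ with $Z\subseteq Z(u)$. The log-odds $\theta_z$ of each $z\in Z$ in $A$ are bounded, affine and do not involve $Z$. Consequently

$$P(x_A)=P(x_{A\setminus Z},0)\,e^{\sum_z x_z\theta_z},\qquad P(x_{A\setminus Z})=P(x_{A\setminus Z},0)\,e^{\sum_z\psi(\theta_z)}.$$

Let $\theta_{z,u}$ be the slope of $x_u$ in $\theta_z$. By the first identity, it is also the slope of $x_z$ in the log-odds of $u$ in $A$. So (a) gives $\sum_z|\theta_{z,u}|\le C$.

By the second identity, $\operatorname{logit}\mu$ consists of those log-odds at $x_Z=0$, plus divided differences of $\psi$ weighted by the $\theta_{z,u}$. Both parts are tame. □

### 4.2 Segments to a Witness

Given a witness on $W$ and $\omega\in\Theta$, define $\omega_0$ by setting to zero the weights of all arcs meeting $W$, and then installing the witness on $W$. We have $\omega_0\in\Theta$ and $\|\omega-\omega_0\|_1\le C$. At most $6n$ coordinates are overwritten, with values that do not depend on $\omega$.

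Let $P_t,E_t,\mu_t$ correspond to $\omega_t=\omega_0+t(\omega-\omega_0)$, and put

$$D_r=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r\}.$$

Between parameters $s$ and $t$, the changes in all the predictors sum to at most $C|t-s|$ in absolute value. The functions $\log F_v$ and $\log(1-F_v)$ are holomorphic near the relevant compact intervals. Hence $P_t$ and $\mu_t$ are holomorphic on $D_{r_0}$ for a constant $r_0$, and for $s\in[0,1]$ and $|t-s|<r_0$,

$$\frac{P_t(x)}{P_s(x)}=1+O(|t-s|),\qquad c\le\frac{P_s(x)}{P_0(x)}\le C,\qquad |\mu_t-\mu_s|\le C|t-s|. \tag{5}$$

The first two estimates hold for the joint distribution and, by averaging, for every marginal.

We need a standard form of Cartan's estimate.

**Proposition 6** *Given $r,M,m>0$, there are $C',c'>0$ such that every holomorphic $\Psi$ on $D_r$ with $|\Psi|\le M$ and $|\Psi(0)|\ge m$ satisfies, for all $\xi>0$,*

$$\operatorname{meas}\{t\in[0,1]:|\Psi(t)|\le\xi\}\le C'\xi^{c'}.$$

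**Proof:**
The family is compact by Montel's theorem. Given one member, choose $r'<r$ so that it has no zero on $\partial D_{r'}$. By Rouché's theorem, all nearby members have the same number $j$ of zeros $t_1,\dots,t_j$ in $D_{r'}$. The minimum modulus principle, applied to $\Psi/\prod_i(t-t_i)$, gives $|\Psi(t)|\ge a\prod_i|t-t_i|$ there, with a common $a>0$. This proves the bound near the chosen member, and a finite cover completes the proof. □

### 4.3 The Residual Test

Fix a query $(y,A,g)$ and put $F=g^{-1}$. Let $\mathcal T$ be the compact convex set of affine functions on $\{0,1\}^{A\setminus y}$ with values in $g([\gamma,1-\gamma])$. Write $x^S=\prod_{i\in S}x_i$. For an integer $k$, define

$$R(\omega,\theta)=\max_{h,S}\Big|E_\omega\big[(x_y-F(\theta))\,h(\theta)\,x^S\big]\Big|,\qquad R(\omega)=\min_{\theta\in\mathcal T}R(\omega,\theta).$$

The maximum is over $h\in\{1,F,F',\dots,F^{(2k)}\}$ and $S\subseteq A\setminus y$ with $|S|\le2k$.

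A positive query has $R(\omega)=0$. For a negative one, Proposition 6 cannot be applied directly, because we have no dimension-free analytic continuation of the fitted $\theta$. We shall replace the fit, on each very short part of the segment, by a linear regression that does have such a continuation.

**Proposition 7** *There is a constant $k$ such that, for every negative query of the ideal run, every $\omega\in\Theta$ and every $0<\ell\le c/n^2$,*

$$\operatorname{meas}\{t\in[0,1]:R(\omega_t)\le\ell^k\}\le C\ell .$$

**Proof:**
We shall choose a small constant $r<\min(r_0,1)$, then $k\ge\max(3,N(r))$, and finally the upper bound on $\ell$. Within this proof, $c$ and $C$ do not depend on $r$ or $k$, whereas $C_k$ may depend on both. We write $\|\cdot\|$ for the norm of $L^2(P_0)$.

Cover $[0,1]$ by at most $2\ell^{-3}$ closed intervals of length at most $\ell^3$. Fix one, and let $I$ be the closed set of its points with $R(\omega_t)\le\ell^k$. It suffices to prove $\operatorname{meas}I\le C_k\ell^4$. Assume that $I\neq\emptyset$, and fix $t^*\in I$ with a minimizer $\theta^*$.

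(1) *The fits on $I$ are close to each other.*

Let $t\in I$ have minimizer $\theta$, and put $d=\theta-\theta^*$. Since $F'\ge c$,

$$c\,E_td^2\le E_t[(x_y-F(\theta^*))d]-E_t[(x_y-F(\theta))d]\le C\ell^3 .$$

The last inequality uses the moments with $h=1$ and $|S|\le1$ at $t^*$ and at $t$, together with (5).

By Proposition 5(a), each variable has conditional variance at least $\gamma(1-\gamma)$ given the others. Each slope of $d$ is therefore $O(\ell^{3/2})$. The intercept is bounded by $|E_td|$ plus the absolute values of the slopes. Hence $|d|_1\le Cn\ell^{3/2}\le\ell$.

(2) *One linear space approximately contains all these fits.*

Let $\phi$ be the vector of the functions $h(\theta^*)x^S$ with $h\in\{1,F,\dots,F^{(k)}\}$ and $|S|\le k$. It has at most $(k+2)n^k$ entries.

Taylor expansion about $\theta^*$, up to order $k-1$, gives a vector $\beta$ with $|\beta|_1\le3$ and $|F(\theta)-\beta\cdot\phi|\le C_k\ell^k$. Expanding about $\theta$ instead writes each entry of $\phi$, up to an error $C_k\ell^k$, as a combination of total weight at most 3 of the test functions in $R(\omega_t,\theta)$.

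Thus every entry of $E_t[(\mu_t-\beta\cdot\phi)\phi]$ has modulus at most $C_k\ell^k$. Put $\rho=\ell^{k/2}$. In Euclidean norm,

$$\big|E_t[(\mu_t-\beta\cdot\phi)\phi]\big|\le C_kn^{k/2}\ell^k\le C_k\rho. \tag{6}$$

(3) *Ridge regression on this space continues analytically.*

For all $t\in D_r$, define

$$Q_t=E_t[\phi\phi^{\mathsf T}]+\rho\,\mathrm{Id},\qquad \alpha_t=Q_t^{-1}E_t[\mu_t\phi],\qquad f_t=\alpha_t\cdot\phi .$$

For small $r$, (5) gives $\operatorname{Re}P_t\ge cP_0$. As $\phi$ is real, every complex vector $\zeta$ satisfies

$$\operatorname{Re}\bar\zeta^{\mathsf T}Q_t\zeta\ge c\|\zeta\cdot\phi\|^2+\rho|\zeta|^2 .$$

So $Q_t$ is invertible and $f_t$ is holomorphic. For any vector $\beta$, taking $\zeta=\alpha_t-\beta$ yields

$$c\|\zeta\cdot\phi\|^2+\rho|\zeta|^2\le\big|E_t[(\mu_t-\beta\cdot\phi)\,\bar\zeta\cdot\phi]\big|+\rho|\beta||\zeta|. \tag{7}$$

We use this inequality twice. For $t\in I$, take $\beta$ from step (2). By (6), the right side is at most $C_k\rho|\zeta|\le\rho|\zeta|^2+C_k\rho$. Therefore

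$$\|f_t-F(\theta)\|^2\le C_k\rho\qquad(t\in I). \tag{8}$$

For arbitrary $t\in D_r$, choose $s\in[0,1]$ with $|t-s|<r$. Let $\beta\cdot\phi$ be the polynomial within $r$ of $\mu_s$ given by tameness. It is available because $k\ge N(r)$. The right side of (7) is now at most

$$Cr\|\zeta\cdot\phi\|+\rho|\zeta|^2+\rho N(r)^2 .$$

When $\ell$ is small enough that $\rho N(r)^2\le r^2$, we obtain

$$\|f_t-\mu_t\|\le Cr\qquad(t\in D_r). \tag{9}$$

(4) *We select four configurations.*

The area of $D_r$ is at most $6r$. The mean value inequality on discs of radius $r/2$, with (9), gives

$$E_0\sup_{t\in D_{r/2}}|f_t(x)-\mu_t(x)|^2\le\frac4{\pi r^2}\cdot6r\cdot Cr^2\le Cr .$$

Given $x$, let $x^{ij}$ be the four points obtained by overwriting its coordinates in $W$ with the configurations at which the witness has a nonzero mixed difference. Each map $x\mapsto x^{ij}$ is at most 32-to-one, and $P_0(x)\le CP_0(x^{ij})$ by Proposition 5(a). These substitutions therefore increase expectations of nonnegative functions by at most a constant factor.

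Let $e_t(x)$ be the distance from $(f_t(x^{ij}))_{ij}$ to the set of quadruples $(p_{ij})\in[\gamma,1-\gamma]^4$ satisfying $\sum(-1)^{i+j}g(p_{ij})=0$. The values of $F(\theta)$ form such a quadruple, so (8) gives $E_0e_t^2\le C_k\rho$ on $I$.

By Fubini's theorem and Markov's inequality, a single $x$ satisfies both

$$\max_{i,j}\sup_{t\in D_{r/2}}|f_t(x^{ij})-\mu_t(x^{ij})|\le C\sqrt r,\qquad\int_Ie_t(x)^2\,dt\le C_k\rho. \tag{10}$$

(5) *The witness limits the size of $I$.*

For this $x$, put

$$\Psi(t)=\sum_{i,j}(-1)^{i+j}g\big(f_t(x^{ij})\big).$$

Fix $r$ sufficiently small. By (5) and (10), the arguments of $g$ remain in a convex complex neighborhood of $[\gamma,1-\gamma]$ on which $g$ is holomorphic and Lipschitz. Hence $\Psi$ is holomorphic and bounded by $C$ on $D_{r/2}$. Moreover,

$$|\Psi(0)|\ge m_0-C\sqrt r\ge m_0/2,\qquad |\Psi(t)|\le Ce_t(x).$$

By (10), the part of $I$ where $e_t(x)>\rho^{1/4}$ has measure at most $C_k\rho^{1/2}$. On the rest, $|\Psi(t)|\le C\rho^{1/4}$. Proposition 6 now gives

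$$\operatorname{meas}I\le C_k\big(\rho^{1/2}+\rho^{c'/4}\big).$$

The exponent $c'$ depends on $r$, on $m_0$ and on the bound for $g$, but *not on $k$*. Since $\rho=\ell^{k/2}$, any $k\ge\max(16,\,32/c',\,N(r))$ gives $\operatorname{meas}I\le C_k\ell^4$. □

### 4.4 Proof of Theorem 1

(1) *From segments to the cube.*

Fix a witness and a closed set $\mathcal B\subseteq\Theta$. Suppose that $\operatorname{meas}\{t\in[0,1]:\omega_t\in\mathcal B\}\le\nu\le1$ for every $\omega$ in the cube.

For fixed $t>0$, the coordinates of $\omega_t$ are independent and uniform on intervals. At most $6n$ of these differ from the original ones, and their endpoints move by at most $C(1-t)$. The laws of $\omega_t$ and $\omega$ are thus within total variation $Cn(1-t)/\sigma$. Averaging over $t\in[1-\sqrt\nu,1]$ gives

$$\Pr[\omega\in\mathcal B]\le\sqrt\nu+Cn\sqrt\nu/\sigma. \tag{11}$$

(2) *A polynomial margin.*

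Put $\xi=\ell^k$. The ideal run is fixed before $\omega$ is drawn. For this run, consider the following $O(n^4)$ bad events:

- A negative query has $R(\omega)\le\xi$.
- A slope in $B(y)$ of a positive query on the current set $A$ has modulus at most $\xi$.
- A covariance of Pair that has a witness has modulus at most $\xi$.

Proposition 7 controls the first kind. The slopes and covariances are bounded holomorphic functions of $t$ by (5), so Proposition 6 controls the others. In all cases (11) applies with $\nu=C\ell^{c}$.

For $\ell=c(\sigma\varepsilon/n)^C$ with suitable constants, the probability of any bad event is at most $\varepsilon/2$. Assume that none occurs.

(3) *The empirical tests.*

For each query, compute $\hat\theta\in\mathcal T$ minimizing, to accuracy $\tau$, the empirical mean of $\Phi(\theta)-x_y\theta$, where $\Phi'=F$. This is a convex problem. The set $\mathcal T$ is described by two convex inequalities, involving the sums of the positive and of the negative slopes. The problem can therefore be solved in polynomial time.

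Declare the query positive if the empirical version of $R(\omega,\hat\theta)$ is at most $\xi/2$. Estimate $B(y)$ by the slopes of modulus greater than $\xi/2$, and use the same threshold for the covariances.

The losses and moments are bounded and Lipschitz in $|\theta|_1$, and $\mathcal T$ has a $\tau$-net of size $(C/\tau)^n$. By Hoeffding's inequality, $\mathrm{poly}(n,1/\tau,1/\varepsilon)$ cases estimate all of them within $C\tau$, uniformly in $\theta$, with probability at least $1-\varepsilon/2$. This holds simultaneously for all queries of the ideal run and for its covariances.

Take $\tau=c(\xi\varepsilon/n^2)^2$. A negative query is rejected because $R(\omega,\hat\theta)>\xi$.

For a positive query, let $\theta^\circ=g(\mu)\in\mathcal T$. The excess population loss of $\hat\theta$ is at most $C\tau$ and at least $cE(\hat\theta-\theta^\circ)^2$. As in step (1) of Proposition 7, this gives $|\hat\theta-\theta^\circ|_1\le Cn\sqrt\tau$. The query is therefore accepted, and the blankets are estimated correctly. The decisions of Pair are also correct, by Proposition 4.

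By induction, the algorithm follows the ideal run and returns $H\approx G$. It evaluates $n^{O(k)}$ moments, so its running time is polynomial.

Finally, give each removed node the table $F(\hat\theta)$, after deleting the slopes outside $B(y)$. The true conditionals of the removed nodes multiply to $P_\omega$, and each is approximated uniformly within $Cn\sqrt\tau$. The total variation error is at most $Cn^2\sqrt\tau\le\varepsilon$. □

### 4.5 Comparison with Other Approaches

That gates can distinguish Markov equivalent DAGs is not a new idea. Janzing, Sun and Schölkopf (2009) showed that logistic models on four or more binary variables depend on the ordering, and proposed comparing orderings by likelihood. Polinelli, Vinciotti and Wit (2024) use a goodness-of-fit condition on generalized linear models to find causal parents, by exhaustive or stepwise search. Ye, Amini and Zhou (2022) prove identifiability for continuous generalized linear networks and search by simulated annealing. Mishra and Mitra (2026) study identifiability for mixed ordinal and exponential-family networks. These works do not bound time and sample size polynomially in $n$.

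The polynomial guarantees we know of concern other settings. Gao and Aragam (2021) impose entropy conditions that determine the ordering. Arora, Ge, Ma and Risteski (2017) treat two-layer noisy-OR networks with a hidden layer. Klivans and Meka (2017) learn undirected models in time $n^{O(d)}$ for interactions of order $d$, whereas a gate with $d$ parents generally produces interactions of that order.

Franquesa Monés et al. (2026) use $n^{O(s)}$ independence tests, where $s$ is the size of the largest undirected clique, and show that $2^{\Omega(s)}$ are necessary. Under our parametric assumptions the cost stays polynomial even for $s=n$. For a complete network without logistic gates, the algorithm selects the correct one among the $n!/2$ RPDAGs of a single equivalence class.

Several of our tools are borrowed. Removing sinks after a regression test follows Peters, Mooij, Janzing and Schölkopf (2014), and Pair is related to the removability test of Mokhtarian et al. (2020). The residuals are conditional moment tests (Newey, 1985). The convex loss is the matching loss of Auer, Herbster and Warmuth (1995), and the passage from prediction error to coefficients follows Klivans and Meka (2017). Reducing a sublevel estimate to segments through a distinguished point goes back to Brudnyi and Ganzburg (1973). The main new ingredient is Proposition 7.

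## 5. Concluding Remarks

We have shown that perturbed binary networks of additive gates with bounded weight per node can be learned in polynomial time on every DAG. The algorithm recovers the skeleton, the v-structures, and the parents and gate type of every heavy node. When there are no logistic gates with two parents, its output is exactly the RPDAG, so this representation describes a limit of identification as well as a convenient search space.

The result is theoretical. The degree of the polynomial comes from a compactness argument and may be large, and we have not carried out experiments. It remains open whether the exponent can be made independent of $\delta$ and $\lambda$, whether the bound on outgoing weight can be removed, and whether the method extends to non-binary or hidden variables.

## References

Acid, S., & de Campos, L. M. (2003). Searching for Bayesian network structures in the space of restricted acyclic partially directed graphs. *Journal of Artificial Intelligence Research, 18*, 445–490.

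Arora, S., Ge, R., Ma, T., & Risteski, A. (2017). Provable learning of noisy-or networks. *In Proceedings of STOC*.

Auer, P., Herbster, M., & Warmuth, M. K. (1995). Exponentially many local minima for single neurons. *In Advances in Neural Information Processing Systems 8*.

Brudnyi, Y. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya, 7*, 345–356.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research, 5*, 1287–1330.

Chickering, D. M., & Meek, C. (2015). Selective greedy equivalence search: Finding optimal Bayesian networks using a polynomial number of score evaluations. arXiv:1506.02113.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

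Gao, M., & Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. arXiv:2110.06082.

Janzing, D., Sun, X., & Schölkopf, B. (2009). Distinguishing cause and effect via second order exponential models. arXiv:0910.5561.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. *In Proceedings of FOCS*.

Mishra, S., & Mitra, U. (2026). On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. arXiv:2609.17942.

Mokhtarian, E., Akbari, S., Ghassami, A., & Kiyavash, N. (2020). A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

Neal, R. M. (1992). Connectionist learning of belief networks. *Artificial Intelligence, 56*, 71–113.

Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. *Econometrica, 53*, 1047–1070.

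Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. San Mateo: Morgan Kaufmann.

Peters, J., Mooij, J. M., Janzing, D., & Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *Journal of Machine Learning Research, 15*, 2009–2053.

Polinelli, A., Vinciotti, V., & Wit, E. C. (2024). Causal generalized linear models via Pearson risk invariance. arXiv:2407.16786.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51*, 385–463.

Ye, Q., Amini, A. A., & Zhou, Q. (2022). Distributed learning of generalized linear causal networks. arXiv:2201.09194.
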